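# Equivalence of Local Alignment Classifiers Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A substitution matrix, gap penalties and a score threshold together define a classifier of pairs of sequences. Such classifiers can be learned from labeled pairs, and the learned parameters are then interpreted biologically. This raises the question of when two sets of parameters define the same classifier. In this work, we answer it for scoring schemes in which matches are rewarded and score higher than mismatches. For global alignment, the predicted labels determine the matrix and the gap penalties up to a common factor, and equivalence can be tested in polynomial time. For local alignment, no algorithm can test equivalence. This holds over a fixed, large alphabet, for symmetric log-odds matrices, and for classifiers which differ only in the threshold or in one substitution score. It is already undecidable whether a given integer is the Smith–Waterman score of some pair of sequences. In contrast, the exact probabilities of the associated logistic model determine all its parameters for both kinds of alignment.

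**2012 ACM Subject Classification** Applied computing → Molecular sequence analysis; Theory of computation → Computability

**Keywords and phrases** Sequence alignment, Substitution matrix, Identifiability, Undecidability

## 1 Introduction

Many uses of pairwise alignment end in a binary decision. Two proteins are reported as homologous, or a microRNA as binding a transcript, when their optimal score exceeds a threshold. The score is computed by dynamic programming [19, 10] from a substitution matrix and gap penalties. Ciach et al. [6] recently proposed to learn these parameters directly from labeled pairs. Their model, DiscrimAlign, assigns to a pair $(A,B)$ the probability

$$\pi_{\alpha,\theta}(A,B)=\bigl(1+\exp(-\alpha-S_\theta(A,B))\bigr)^{-1} \tag{1}$$

of being positive, where $S_\theta$ is the optimal score under parameters $\theta$ and $\alpha$ is an intercept.

The main advantage of this model over a neural network is that its parameters can be read and interpreted. However, Ciach et al. point out that different matrices may classify a dataset equally well, because the optimal alignments can adapt to a change of the matrix. It is natural to ask how far this compensation can go. When do two models give the same label to *every* pair of sequences, and can this be recognized from their parameters? To our knowledge, this question has not been studied.

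**Our contribution.** We consider a class of *similarity schemes*, which contains BLOSUM62 with its usual gap penalties and the microRNA scheme reported in [6]. Within this class, we prove three results.

- Two models predict the same probabilities only if their parameters are equal (Theorem 9).
- Two global alignment models predict the same labels only if their scoring parameters are proportional. Their equivalence is decidable in polynomial time (Theorem 10).
- It is undecidable whether two local alignment models predict the same labels (Theorem 11).

The last result is the main one. It implies that the shortest pair on which two classifiers disagree has no computable bound on its length, and that the largest difference between the probabilities of two models cannot even be approximated (Corollary 12).

## 2 Related work

Some transformations of a scoring scheme are known to preserve optimal alignments. These include multiplication by a positive constant [2] and, for global alignment, conversion between similarities and distances [20]. Parametric alignment describes the regions of parameters in which a given alignment is optimal [12], and inverse alignment finds parameters which make given alignments optimal [17]. Elizalde and Woods [8] count the maps from pairs to optimal alignments which arise as the parameters vary, and Balcan et al. [3] bound the sample complexity of tuning the parameters. These algorithms and bounds concern given sequences or sequences of bounded length, for which equivalence is a finite problem.

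Equivalence is undecidable for nondeterministic transducers [11], for finite substitutions restricted to a regular language [14], for max-plus automata [18, 1] and for recurrent neural networks [5]. Two results are particularly close to ours. Daviaud, Guillon and Merlet [7] show that comparing max-plus automata remains undecidable with 554 states, all of them initial and final. We follow their idea of encoding the input of a fixed machine in the weights. Endrullis, Shallit and Smith [9] show that it is undecidable whether a finite automaton accepts some word paired with a shifted copy of itself. We also verify a computation by comparing its history with a shifted copy.

The reductions for automata rely on a freely designed transition graph, or on a restriction of the input to a regular language. Neither is available for alignment. An aligner has a fixed control structure, accepts arbitrary sequences, and scores a column from its two letters alone. The new part of our proof makes a substitution matrix enforce the format of its own input.

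## 3 Methods

### 3.1 Scoring schemes and equivalence of models

Let $\Sigma$ be a finite alphabet with at least two letters. A *scoring scheme* $\theta=(M,o,e)$ consists of a substitution matrix $M\in\mathbb R^{\Sigma\times\Sigma}$ and two gap scores. A gap is a maximal run of gap symbols in one row of an alignment, and a gap of length $\ell$ scores $o+(\ell-1)e$. The penalty is linear if $o=e$. The *global* score of $(A,B)$ is the largest score of an alignment of $A$ with $B$. The *local* score is the largest global score of a substring of $A$ and a substring of $B$, both possibly empty.

▶ **Definition 1.** *A scoring scheme is a* similarity scheme *if $o\le e<0$ and, for all letters $x\ne y$,*

$$M_{xx}>0,\qquad 2o\le M_{xy}<\min(M_{xx},M_{yy}).$$

*A* model *is a pair $(\alpha,\theta)$, where $\alpha\in\mathbb R$ and $\theta$ is a similarity scheme. It labels $(A,B)$ as positive if $\alpha+S_\theta(A,B)>0$. Two models are* equivalent *if they give the same label to every pair of sequences.*

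The condition $2o\le M_{xy}$ says that a mismatch is no worse than two single-letter gaps. In algorithmic statements, all parameters are rational.

Local alignment has nontrivial equivalences. For example, let a match score $1$, let a mismatch and each gap symbol score $-k$, and let $\alpha=-6.5$. For every $k\ge6$, the positive pairs are exactly those with a common substring of length seven.

### 3.2 Pairs of sequences with prescribed scores

The positive results rest on pairs whose scores isolate individual parameters. Let $a$ and $b$ be distinct letters with the largest and the second largest match score. An *edit* $(X,Y)$ with *value* $\gamma$ is one of the following, where $\varepsilon$ is the empty word:

- a pair of letters $(x,y)$, possibly equal, with $\gamma=M_{xy}$;
- the pair $(a,\varepsilon)$, with $\gamma=o$;
- the pair $(aa,\varepsilon)$, with $\gamma=o+e$.

▶ **Lemma 2.** *Fix a similarity scheme and $r\ge0$ edits $(X_j,Y_j)$ with values $\gamma_j$. Let $J=(a^nb^n)^n$ and*

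$$A=JX_1J\cdots X_rJ,\qquad B=JY_1J\cdots Y_rJ,\qquad Z=(r+1)n^2(M_{aa}+M_{bb})+\sum_j\gamma_j.$$

*For all sufficiently large $n$, the local score of $(A,B)$ is $Z$, and the global score of $(Aa^v,B)$ is $Z+o+(v-1)e$ for every $v\ge1$.*

The proof shows that an optimal alignment must synchronize inside each copy of $J$ (see the Appendix). Separators of this form were used for edit distance by Bringmann and Künnemann [4].

### 3.3 Computations as words of tiles

We will reduce from the halting problem in the following form.

▶ **Definition 3.** *A* tile system *consists of a finite set $\Delta$, relations $H,V\subseteq\Delta^2$, a start tile $\sigma\in\Delta$, and disjoint sets $I,\Omega\subseteq\Delta\setminus\{\sigma\}$. We require that $\sigma$ has no predecessor in $H$ and that tiles of $\Omega$ have no successor in $H$. A* solution *is a word $d_0\ldots d_m$ over $\Delta$ such that:*

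1. *$d_0=\sigma$, $d_m\in\Omega$, and $(d_k,d_{k+1})\in H$ for $0\le k<m$;*
2. *whenever $(\sigma,d_w)\in V$, we have $(d_k,d_{k+w})\in V$ for all $0\le k\le m-w$.*

*The* count *of a solution is the number of indices $k$ with $d_k\in I$.*

▶ **Lemma 4.** *From a Turing machine one can compute a tile system which, for every $N\ge0$, has a solution with count $N$ if and only if the machine halts on input $N$.*

This is a variant of the standard encoding of computation histories [13]. A solution lists the successive configurations, and $w$ is the length of one configuration. Details are in the Appendix.

### 3.4 A table of weights which verifies solutions

Fix a tile system and an integer $N\ge0$. We want a particular score to be attained only if there is a solution with count $N$. The idea is to use diagonals of the dynamic programming table as checks. Once a diagonal has collected almost the target score, one more large entry pushes the score above the target. We assign such an entry to pairs of letters which reveal an error.

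The same pairs occur harmlessly on unrelated diagonals, where their scores would accumulate. These diagonals must be interrupted by very negative entries, which a malformed input could in turn use to disable a check. We therefore check each letter on four diagonals, at most one of which it can interrupt.

**Letters.** Set

$$P=400,\qquad K=65,\qquad T^+=\{1,4,16,64\},\qquad T=\{0\}\cup T^+\cup(-T^+).$$

Let $\Lambda=\{0,\ldots,P-1\}\times\Delta$. We call $p$ the *phase* of the letter $(p,d)$. The *expansion* of a word of tiles replaces each tile $d$ by the *block* $(0,d)(1,d)\cdots(P-1,d)$. Write $h_p=(p,\sigma)$. The letters $h_0,\ldots,h_K$ are called *header letters*.

An ordered pair of letters $x=(p,d)$, $y=(q,d')$ is *regular* if one of the following holds, with differences taken in $\mathbb Z$:

- **(R1)** $p-q\in T$ and $d=d'$;
- **(R2)** $p-q+P\in T^+$ and $(d',d)\in H$, or $q-p+P\in T^+$ and $(d,d')\in H$;
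- **(R3)** $p-q=200$ and $(d',d)\in V$;
- **(R4)** $p-q=-200$ and $d\ne\sigma$.

Modulo $P$, the phase difference of a regular pair belongs to the set $C=T\cup\{200\}$. This set has ten elements, and $C=-C$ modulo $P$. The offsets in $T^+$ are chosen in the manner of a Golomb ruler, so that three regular pairs determine a phase.

▶ **Lemma 5.** *If $t+\delta\in C$ modulo $P$ for three distinct $t\in T^+$, then $\delta\equiv0\pmod P$.*

**Proof.** The three residues are within distance $63$ of each other, and $200$ is at distance $136$ from $T$. Hence all three belong to $T$. Since $128+63<P$, their representatives in $T$ form an integer translate of the original triple. Elements of $T^+$, $\{0\}$ and $-T^+$ are congruent to $1$, $0$ and $2$ modulo $3$, respectively, so the translate lies within $T^+$ or within $-T^+$. The consecutive differences of triples in $T^+$ are $(3,12)$, $(3,60)$, $(15,48)$ and $(12,48)$, and those in $-T^+$ are their reversals. These eight pairs are distinct, so the translate is the original triple. ◀

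**Weights.** Some regular pairs are called *special* and have a *type*. For $0\le j\le K$, the pair $(h_j,h_j)$ is special of type $j$. The pair $((P-1,d),(P-1,d))$ is special of type $K+1$ if $d\in\Omega$, and of type $K+2$ if $d\in I$. Set

$$u=K+2,\qquad G=Ku+2,\qquad L=3PG+2N.$$

The weight $\operatorname{wt}(x,y)$ of letters with phases $p,q$ is given by the first applicable rule of Table 1.

**Table 1** Weights of ordered pairs of letters. Rules 8 and 9 apply only to irregular pairs.

| Rule | Pair $(x,y)$ | Weight |
|---|---|---|
| 1 | $(h_0,h_0)$ | $L-K-N$ |
| 2 | any other special pair | $1$ |
| 3 | $(h_1,h_0)$ | $L-K$ |
| 4 | $(h_{j+1},h_j)$ with $1\le j\le K$ | $1$ |
| 5 | $x=h_0$; or $y=h_0$ and the pair is regular | $L-Ku$ |
| 6 | regular, with a header letter | $u$ |
| 7 | regular, with no header letter | $0$ |
| 8 | $x=h_1$; or no header letter and $p+q\in\{P-1,P\}$ | $-\infty$ |
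| 9 | any other pair | $G$ |

A pair of weight $-\infty$ is called a *stop*. The constants satisfy

$$(L-Ku)+G=(L-K)+u=L+2. \tag{2}$$

Let $A,B$ be words over $\Lambda$, indexed from zero. The *cell* $(i,j)$ carries the pair $(A_i,B_j)$ and lies on *diagonal* $i-j$. A *segment* is a run of consecutive cells on one diagonal which contains no stop, and its weight is the sum of their weights.

A segment is *complete* if it consists of exactly one special cell of each type $0,\ldots,K+1$, exactly $N$ special cells of type $K+2$, and any number of cells of weight zero, in any order. Its weight is then $(L-K-N)+K+1+N=L+1$.

▶ **Proposition 6.** *Let $A=B$ be the expansion of a solution with count $N$. Then diagonal $0$ is a complete segment, and every segment on another diagonal has weight at most $L$.*

▶ **Proposition 7.** *Suppose that words $A,B$ over $\Lambda$ have a complete segment and no segment of weight at least $L+2$. Then the tile system has a solution with count $N$.*

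Proposition 7 is the core of the reduction, since it assumes nothing about the format of $A$ and $B$. Its proof first forces the header letters into the correct order, and then recovers an expansion one letter at a time using Lemma 5. Both Propositions are proved in the Appendix.

### 3.5 From weights to a substitution matrix

We record the numbers of special cells in the low-order digits of the score, as in the classical reduction to the knapsack problem [16]. Let

$$\beta=L+2,\qquad Q=\beta^{K+3},\qquad c=Q(L+1)+\sum_{j=0}^{K+1}\beta^j+N\beta^{K+2},\qquad \kappa=2P^2(c+2).$$

Let $\Sigma$ consist of $\Lambda$ and a disjoint copy $\bar\Lambda$. For $x,y\in\Lambda$, define

$$M_{x\bar y}=M_{\bar yx}=\begin{cases}-\kappa&\text{if $(x,y)$ is a stop},\\ Q\operatorname{wt}(x,y)+\beta^j&\text{if $(x,y)$ is special of type $j$},\\ Q\operatorname{wt}(x,y)&\text{otherwise.}\end{cases}$$

Two letters from the same copy score $c+2$ if they are equal and $c+1$ otherwise. Finally, let $o=-\kappa$, and let $e$ be any integer with $-\kappa\le e<0$.

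▶ **Proposition 8.** *The scheme $\theta=(M,o,e)$ is a similarity scheme, and $M$ is a symmetric integer matrix with negative mean entry. Some pair of sequences has local score exactly $c$ if and only if the tile system has a solution with count $N$.*

**Proof.** All finite weights lie between $0$ and $L$, so all entries between different copies lie in $[-\kappa,c)$. The conditions of Definition 1 follow. Every pair with phases $(100,299)$ is a stop, so at least a fraction $1/(2P^2)$ of the entries equal $-\kappa$. The others are at most $c+2$, so the mean is negative.

Let $S^0(A,B)$ be the largest score of an ungapped local alignment which avoids the entries $-\kappa$. Clearly $S_\theta\ge S^0$. Cutting an alignment at its $r$ gaps and entries $-\kappa$ shows that its score is at most $(r+1)S^0-r\kappa$. Therefore

$$S_\theta(A,B)=S^0(A,B)\quad\text{whenever } S^0(A,B)\le\kappa. \tag{3}$$

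In particular, $S_\theta=c$ if and only if $S^0=c$.

Consider a segment of words $A,B$ over $\Lambda$, scored as a local alignment of $A$ with $\bar B$. Since $N<\beta$, we have $Q(L+1)\le c<Q(L+2)$. If the weight of the segment is at least $L+2$, its score thus exceeds $c$. Otherwise it has fewer than $\beta$ special cells. Its score is then $Q$ times its weight plus a number below $Q$, whose digits in base $\beta$ count the special cells of each type. Hence a segment of weight at most $L$ scores less than $c$. A segment scores exactly $c$ if and only if it is complete, because the prescribed special cells already account for the whole weight $L+1$.

If $A$ is the expansion of a solution with count $N$, Proposition 6 now gives $S^0(A,\bar A)=c$. Conversely, suppose that a pair has score $c$. Letters from the same copy score more than $c$, so one sequence is over $\Lambda$ and the other over $\bar\Lambda$. As $M$ is symmetric, we may write the pair as $(A,\bar B)$. Then $A,B$ satisfy the assumptions of Proposition 7. ◀

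A matrix with a positive entry and a negative mean is, up to scale, a log-odds matrix for uniform background frequencies [15]. The matrices above therefore meet the usual requirements for local alignment.

## 4 Results

### 4.1 Identifiability from probabilities

▶ **Theorem 9.** *For either local or global alignment, two models with $\pi_{\alpha,\theta}=\pi_{\alpha',\theta'}$ on all pairs satisfy $(\alpha,\theta)=(\alpha',\theta')$.*

**Proof.** By Equation (1), $\alpha+S_\theta=\alpha'+S_{\theta'}$. Since $S_\theta(x^s,x^s)=sM_{xx}$ for all $s\ge1$, the intercepts and the match scores agree. We can thus apply Lemma 2 to both schemes with the same letters $a,b$. For local alignment, the case $r=1$ shows that every edit has the same value in both schemes, and these values determine $M$, $o$ and $e$. For global alignment, the case $r=0$ determines $o$ and $e$, and the case $r=1$ then determines $M$. ◀

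### 4.2 Equivalence of global alignment classifiers

▶ **Theorem 10.** *If two global alignment models $(\alpha,\theta)$ and $(\alpha',\theta')$ are equivalent, then $\theta'=\lambda\theta$ for some $\lambda>0$. If the entries of $\theta$ are integers with greatest common divisor $g$, the models are equivalent if and only if, for some $\lambda>0$,*

$$\theta'=\lambda\theta\quad\text{and}\quad\lfloor-\alpha/g\rfloor=\lfloor-\alpha'/(\lambda g)\rfloor .$$

*In particular, equivalence of rational models is decidable in polynomial time.*

**Proof.** For $s,v\ge1$, we have $S_\theta(x^{s+v},x^s)=sM_{xx}+o+(v-1)e$. Letting $s,v\to\infty$ with a fixed ratio shows that equivalent models satisfy $M_{xx}/e=M'_{xx}/e'$ for every $x$. After dividing $(\alpha',\theta')$ by $\lambda=e'/e$, the extension scores and the match scores agree.

Apply Lemma 2 to $r$ copies of one edit, with values $\gamma$ and $\gamma'$ in the two schemes. For large $n$, both models label $(Aa,B)$ as positive. Each further letter $a$ lowers both scores by $|e|$, and both labels must change at the same $v$. Hence

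$$\bigl|r(\gamma-\gamma')+o-o'+\alpha-\alpha'\bigr|<|e|.$$

Since $r$ is arbitrary, $\gamma=\gamma'$. This holds for all edits, which proves the first claim.

For the second claim, it suffices to show that the set of scores under $\theta$ is exactly $g\mathbb Z$. It is clearly contained in $g\mathbb Z$. The values of edits generate the finite group $g\mathbb Z/e\mathbb Z$, so for any $z\in g\mathbb Z$ there are edits with $\sum_j\gamma_j+o\equiv z\pmod{|e|}$. Taking $n$ to be a large multiple of $|e|$ and choosing $v$ appropriately in Lemma 2 gives the score $z$. ◀

### 4.3 Equivalence of local alignment classifiers

▶ **Theorem 11.** *Consider local alignment with integer similarity schemes whose matrices are symmetric and have negative mean entry. The following problems are undecidable.*

- **(a)** *Given $\theta$ and an integer $c$, is there a pair of sequences with $S_\theta(A,B)=c$?*
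- **(b)** *Given two models which differ only in the intercept, are they equivalent?*
- **(c)** *Given two models which differ only in one mismatch score $M_{xy}=M_{yx}$, and only by $1$, are they equivalent?*

*Each problem is undecidable over a certain fixed alphabet. Each is also undecidable when the alphabet may vary but all numerical parameters come from a certain fixed finite set. These statements hold for linear gap penalties, for affine gap penalties, and for ungapped alignment.*

**Proof.** Given a Turing machine and an input $N$, construct $\theta$ and $c$ by Lemma 4 and Proposition 8. The score $c$ is attained if and only if the machine halts on $N$, which proves (a).

Scores are integers, so the models $(-c+\frac12,\theta)$ and $(-c-\frac12,\theta)$ disagree exactly on the pairs with score $c$. This proves (b).

For (c), obtain $\theta'$ by increasing $M_{h_0\bar h_0}=M_{\bar h_0h_0}$ by $1$. The bounds on the entries in the proof of Proposition 8 show that $\theta'$ belongs to the required class. Give both models the intercept $-c-\frac12$. If $c$ is attained, it is attained by a complete segment, which contains $(h_0,h_0)$. That pair is negative under $\theta$ and positive under $\theta'$.

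Suppose now that $c$ is not attained. Positive pairs stay positive, because $S_{\theta'}\ge S_\theta$. A negative pair has $S_\theta\le c-1$. In such a pair, an ungapped alignment which avoids the entries $-\kappa$ uses the modified score at most once, since $2(L-K-N)\ge L+2$. Its score under $\theta'$ is therefore at most $c$. Equation (3) holds for $\theta'$ as well, and gives $S_{\theta'}\le c$. The models are thus equivalent.

The alphabet depends only on the machine. Fixing a machine whose set of halting inputs is undecidable gives the statement for a fixed alphabet. The numerical values depend only on $N$, so fixing $N=0$ and varying the machine gives the statement for a fixed set of values. The choices $e=-\kappa$ and $e=-1$ give linear and affine penalties. Finally, the ungapped score lies between $S^0$ and $S_\theta$, so Equation (3) and all the arguments above apply to it. ◀

Inequivalence can be confirmed by enumerating pairs until the models disagree, so it is exactly as hard as the halting problem. The Theorem also limits what can be learned by testing models or by comparing them approximately.

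▶ **Corollary 12.** *Over a certain fixed alphabet, the following hold for local alignment models.*

1. *No computable function of two inequivalent models bounds the length of the shortest pair on which their labels differ.*
2. *Fix $\epsilon\in(0,\frac12)$, and let $D=\sup_{A,B}|\pi_{\alpha,\theta}(A,B)-\pi_{\alpha',\theta'}(A,B)|$. No algorithm distinguishes the case $D\le\epsilon$ from the case $D\ge1-\epsilon$.*

**Proof.** A computable bound would reduce problem (b) to a finite search. For the second statement, multiply both models from the proof of (b) by an integer $\lambda$ with $(1+\exp(\lambda/2))^{-1}\le\epsilon/2$. If $S_\theta(A,B)\ne c$, both probabilities are within $\epsilon/2$ of the same endpoint of $[0,1]$. If $S_\theta(A,B)=c$, they are within $\epsilon/2$ of opposite endpoints. ◀

## 5 Discussion

The extent to which alignments can compensate for a change of parameters depends on what is observed. For similarity schemes, they cannot hide a change from the predicted probabilities. With global alignment, they cannot hide a change of the scheme from the labels either, apart from its scale. With local alignment they can, and no algorithm tells when they do. Each prediction of a local alignment classifier is explained by a single alignment, but it is undecidable whether changing one score by one unit affects any prediction at all.

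Our result is a worst-case statement. The alphabet in the reduction has $800|\Delta|$ letters, the entries are very large, and the threshold is comparable to a single entry. We do not prove undecidability for four or twenty letters, and the smallest alphabet for which it holds is unknown. The result also needs sequences of unbounded length. For the short sequences of the microRNA study in [6], equivalence is a finite problem.

Other natural questions concern the boundary of decidability. It would be useful to know whether local equivalence becomes decidable when the threshold is large compared with every parameter, as is typical of database searches. We also leave open semi-global alignment, and global alignment with matrices outside the class of similarity schemes.

## A Proofs

**Proof of Lemma 2.** Aligning corresponding copies of $J$ attains the stated scores, so we need only the upper bounds. For a word $U$, let $\mu(U)$ be the sum of the match scores of its letters. Below, constants in $O(1)$ may depend on $\theta$ and the edits, but not on $n$ or $v$.

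Take an optimal alignment in either case. Let $k$ be the number of letters of $B$ which are not *matched*, that is, paired with an equal letter. The paired columns score at most $\mu(B)-\rho k$, where $\rho>0$ is the minimum of all $M_{yy}$ and all $M_{yy}-M_{xy}$ with $x\ne y$. The gaps score at most $0$ in the local case and at most $ve$ in the global case. Since $Z=\mu(B)-O(1)$, optimality gives $k=O(1)$.

For $n>k$, the last matched letter of $B$ is a $b$, so no match involves the appended word $a^v$. Since $0\le|A|-|B|\le2r$, all but $O(1)$ letters of $A$ are matched too. It follows that every match pairs positions which differ by $O(1)$.

Each copy of $J$ in $B$ has $n$ disjoint occurrences of $ab$, and all but $O(1)$ of them are matched to adjacent letters of $A$. Choose one such occurrence in each copy. The corresponding occurrence in $A$ is displaced by at most $2r$ and lies in the middle of a substring $a^nb^n$. For large $n$ it is the only occurrence close enough, so the two are matched to each other. Cut the alignment between the two columns of each chosen occurrence. No gap is split by these cuts.

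The first piece involves only a common prefix $U$ and scores at most $\mu(U)$. The last piece involves a common suffix $U'$ and scores at most $\mu(U')$ in the local case. In the global case it also contains gaps of total length at least $v$, so it scores at most $\mu(U')+o+(v-1)e$.

Every other piece is a global alignment of $UX_jU'$ with $UY_jU'$ for some words $U,U'$ over $\{a,b\}$. We claim that it scores at most $\mu(UU')+\gamma_j$. If $Y_j=\varepsilon$, this follows as for the last piece, and if $X_j=Y_j$ it is immediate. Let $(X_j,Y_j)=(x,y)$ with $x\ne y$. The ungapped alignment scores exactly $\mu(UU')+M_{xy}$. Any other alignment has a gap in each row, so its gaps score at most $2o\le M_{xy}$. One of $x,y$ differs from $a$, and by symmetry of the argument we may assume it is $y$. Then $M_{yy}\le M_{bb}\le M_{aa}$. Some letter of $UyU'$ is unpaired, so the paired columns score at most $\mu(UyU')-M_{yy}=\mu(UU')$. This proves the claim, and summing over the pieces proves the Lemma. ◀

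**Proof of Lemma 4.** We may assume that the machine is deterministic and has a one-way infinite tape. It starts in a non-halting state on a left end marker, followed by $1^N$ and blanks $\square$, and never moves left of the marker. Let $\Gamma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. Let $\triangleright\in\Gamma$ be the pair of the start state and the marker. Call a symbol *halting* if it contains a halting state.

There is a map $F\colon\Gamma^3\to\Gamma$ which gives the next content of a tape cell from the cell and its two neighbors. We let $F$ preserve $\#$, and let a head which moves onto $\#$ disappear. For $\ell\ge0$ and $w=N+\ell+2$, define a *history* $z_0z_1\ldots$ by

$$z_0\ldots z_w=\#\,\triangleright\,1^N\,\square^\ell\,\#,\qquad z_{k+w}=F(z_{k-1},z_k,z_{k+1})\quad(k\ge1). \tag{4}$$

It lists the successive configurations on a tape of $w-1$ cells. The machine halts on $N$ if and only if, for some $\ell$, the history contains a halting symbol.

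Call a word $z_0\ldots z_m$ a *candidate* if it begins as in Equation (4) for some $N$ and $\ell$, has $m>w$, and ends with a halting symbol. Encode it by the tiles $d_k=(z_{k-1},z_k,z_{k+1},s_k)$, where $z_{-1}=z_{m+1}=\#$. The *stage* $s_k$ equals $0,1,2,3,4$ in the cases $k=0$, $0<k<w$, $k=w$, $w<k<m$ and $k=m$, respectively.

Let $\Delta$ be the set of tiles occurring in these encodings, and $H$ the set of pairs occurring consecutively. Let $\sigma=(\#,\#,\triangleright,0)$, let $\Omega$ consist of the tiles of stage $4$, and let $I$ consist of the tiles of stage $1$ with middle symbol $1$. The overlap of triples, the order of stages and the form of the first configuration are all explicit conditions on adjacent tiles. Hence these sets are computable, and the words satisfying condition 1 of Definition 3 are exactly the encodings of candidates. The count of an encoding is its $N$.

Let $(\sigma,d')\in V$ if $d'$ has stage $2$. For $d\ne\sigma$, let $(d,d')\in V$ if the middle symbol of $d'$ is the image under $F$ of the triple in $d$. Condition 2 of Definition 3 then states the recurrence in Equation (4) for $1\le k\le m-w$. Thus the solutions are exactly the encodings of prefixes of histories which end in a halting symbol. ◀

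**Proof of Proposition 6.** Let $d_0\ldots d_m$ be the solution. The tile $\sigma$ occurs only at index $0$, and a tile of $\Omega$ only at index $m$. In particular, header letters occur only at positions $0,\ldots,K$. Call diagonal $t$ *active* if $t\in T$, or if $t=wP+200$ with $(\sigma,d_w)\in V$.

*Active diagonals.* On a diagonal $t\in T$, the two letters of a cell lie in the same block or in consecutive blocks, so the cell is regular by (R1) or (R2). On an active diagonal $wP+200$, the letter $(q,d_k)$ of $B$ faces $(q+200,d_{k+w})$ if $q<200$, and $(q-200,d_{k+w+1})$ otherwise. These cells are regular by (R3) and (R4), respectively.

By Table 1, diagonal $0$ is a complete segment. Diagonal $1$ has one cell of weight $L-K$, then $K$ cells of weight $1$, and then zeros. Every other active diagonal has one cell of weight $L-Ku$, then $K$ cells of weight $u$, and then zeros. All active diagonals other than $0$ thus have weight $L$.

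*Inactive diagonals.* Suppose that $t>0$, and consider the first cell $(A_t,h_0)$. Conditions (R1) and (R3) would make the diagonal active. Conditions (R2) and (R4) fail because $q=0$ and $\sigma$ has no predecessor. The cell is therefore irregular and has weight $G$.

Suppose that $t<0$, and consider the second cell $(h_1,B_{1-t})$, if it exists. Condition (R1) would make the diagonal active. Conditions (R2) and (R3) fail because $p=1$ and $\sigma$ has no predecessor, and (R4) fails because the tile of $h_1$ is $\sigma$. The cell is therefore a stop. Consequently, a segment containing the first cell consists of that cell alone and has weight $L-Ku\le L$.

In every remaining segment on an inactive diagonal, each cell has weight at most $G$. At most $P$ of its cells involve the block of $\sigma$. Among the other cells, the regular ones contribute at most $N$ in total, from special cells of type $K+2$.

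To count the other irregular cells, divide the diagonal into *pieces* according to the pair of blocks involved. A piece has at most $P$ cells. The tiles and the difference $\delta=p-q$ are constant on it, so its cells are all regular or all irregular. The sum $p+q$ takes the values $|\delta|,|\delta|+2,\ldots,2P-2-|\delta|$, which include $P-1$ or $P$. Thus every irregular piece which does not involve the block of $\sigma$ contains a stop. A segment cannot contain such a piece entirely, so it meets at most two of them. Its weight is at most $PG+N+2PG\le L$. ◀

**Proof of Proposition 7.** Restrict $A$ and $B$ to the substrings covered by the complete segment. This creates no new segments, and diagonal $0$ is now complete. All its cells are regular. A cell with a header letter never has weight zero, so each header letter occurs exactly once in $A$ and once in $B$, at the same position. In each step below, we use Equation (2) and the absence of segments of weight at least $L+2$.

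*Step 1: we may assume that $A_0=B_0=h_0$.* Suppose that $h_0$ occurs at a position $i$ which is neither the first nor the last. The consecutive cells $(i-1,i)$ and $(i,i+1)$ carry $(A_{i-1},h_0)$ and $(h_0,B_{i+1})$. The first has weight $L-K$, $L-Ku$ or $G$, which is at least $G$ in each case. The second has weight $L-Ku$. Their sum is at least $L+2$, a contradiction. Hence $h_0$ is at an end. Reversing both words preserves all our assumptions, so we may take it to be at position $0$.

*Step 2: $A_1=B_1=h_1$.* Otherwise, $x=A_1\notin\{h_0,h_1\}$. The letters $h_1,\ldots,h_K$ all occur in $B$ and have distinct phases. Since $|C|=10$, at least $55$ of them form an irregular pair with $x$, and one of these occurs at a position $j\ge2$. Cell $(0,j-1)$ has weight $L-Ku$ by rule 5, and cell $(1,j)$ has weight $G$ by rule 9. This is a contradiction.

*Step 3: $A_i=B_i=h_i$ for $i\le K$.* Let $2\le i\le K$, and assume the claim for all smaller indices. The cells of diagonal $1$ before $(i,i-1)$ form a segment of weight at least $L-K$, by rules 3 and 4. The letter $A_i$ is none of $h_0,\ldots,h_{i-1}$. If it is not $h_i$ either, the pair $(A_i,h_{i-1})$ falls under rule 6 or rule 9, and has weight at least $u$. This is a contradiction.

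*Step 4: $A=B$ is a prefix of an expansion.* We show by induction that

$$A_j=B_j=(j\bmod P,\;d_{\lfloor j/P\rfloor}) \tag{5}$$

at all positions $j$, where $d_0=\sigma$ and consecutive tiles are related by $H$. Step 3 covers $j\le K$. Let $i>K$ be a position, and assume Equation (5) for $j<i$.

Let $t\in T^+$, and note that $i-t\ge2$. The cells of diagonal $t$ before $(i,i-t)$ are regular by (R1) and (R2). They have nonnegative weights, and the first has weight at least $L-Ku$. Hence the pair $(A_i,B_{i-t})$ cannot have weight $G$. Since $A_i\notin\{h_0,h_1\}$, Table 1 implies that

$$(A_i,B_{i-t})\text{ is regular or has phase sum in }\{P-1,P\}. \tag{6}$$

The phases of the four letters $B_{i-t}$ differ pairwise by at least $3$, so the second alternative holds for at most one $t$. At least three of the four pairs are therefore regular. If the phase of $A_i$ is congruent to $i+\delta$, then $t+\delta\in C$ modulo $P$ for three values of $t$, and Lemma 5 gives $\delta\equiv0$.

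The same argument applies to the pairs $(A_{i-t},B_i)$ on the diagonals $-t$. Indeed, these diagonals begin with weight $L-Ku$, we have $A_{i-t}\notin\{h_0,h_1\}$, and $C=-C$. Thus $A_i$ and $B_i$ both have phase $p=i\bmod P$. The cell $(i,i)$ is regular, and only (R1) can apply to it. Hence $A_i=B_i=(p,d)$ for some tile $d$.

It remains to identify $d$. Let $k=\lfloor i/P\rfloor$.

- If $p=0$, any regular pair $(A_i,B_{i-t})$ has phase difference $t-P$. Condition (R2) gives $(d_{k-1},d)\in H$, and we set $d_k=d$.
- If $1\le p\le3$, the pair with $t=1$ has phase sum at most $5$, so it is regular by (6). Condition (R1) gives $d=d_k$.
- If $p\ge4$, at least one of the pairs with $t=1$ and $t=4$ is regular. Its phase difference is $t$, so (R1) again gives $d=d_k$.

This completes the induction.

*Step 5: the tiles form a solution.* Diagonal $0$ contains a special cell of type $K+1$, so $A$ contains a letter $(P-1,d_m)$ with $d_m\in\Omega$. This tile has no successor, so the letter is the last one. Hence $A=B$ is the full expansion of $d_0\ldots d_m$, and condition 1 of Definition 3 holds. The count equals the number of special cells of type $K+2$ on diagonal $0$, which is $N$.

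Suppose that condition 2 fails. Then $(\sigma,d_w)\in V$ for some $w$, and there is a least $k$ with $1\le k\le m-w$ and $(d_k,d_{k+w})\notin V$. On diagonal $wP+200$, all cells $(i,j)$ with $j<kP$ are regular by (R3) and (R4), and the first has weight $L-Ku$. The next cell carries $((200,d_{k+w}),(0,d_k))$. This pair is irregular, has no header letter, and has phase sum $200$, so its weight is $G$. We obtain a segment of weight at least $L+2$, a contradiction. Therefore $d_0\ldots d_m$ is a solution with count $N$. ◀
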